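# On Sub-Gaussian Sparse CCA from Sample Covariances: Support Recovery Limits with One, Two, Three and Four Equal Splits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact support recovery in sparse canonical correlation analysis (CCA) when the decoder sees only the sample covariance matrices of $K$ equal parts of the data. The data are sub-Gaussian, the marginal covariances are unknown and well conditioned, the rank is bounded, and the nonzero canonical correlations are bounded away from zero. For sparsity $s$ with $s\log(p+q)\le n^{1-\epsilon}$, we show that signal strength of order
$$\sqrt{\log(p+q)/n}+(s/n)^{\nu_K},\qquad \nu_1=1,\quad \nu_2=2,\quad \nu_3=4,\quad \nu_K=\infty\ \ (K\ge4),$$
is sufficient. This order is also necessary whenever it does not exceed $s^{-1/2}$, the largest order that a support of size $s$ allows. For delocalized directions in polynomial dimension, one, two and three splits therefore meet information theoretic barriers at sparsity $n^{2/3}$, $n^{4/5}$ and $n^{8/9}$. These barriers are absent for Gaussian data. In the stated range, four splits attain the same rate as the raw sample. The lower bounds assume no computational conjecture, and the matching decoder uses exhaustive search.

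## I. Introduction

Sparse CCA looks for a few coordinates of $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ that account for their linear dependence. Laha and Mukherjee [1] asked when these coordinates can be identified exactly from $n$ observations. Using Gaussian examples, they showed that the nonzero rows of the canonical directions must have size at least of order $\sqrt{\log(p+q)/n}$. Their algorithm RecoverSupp works in a sub-Gaussian model. Its guarantee exceeds the lower bound by a factor that grows with the column sparsity $s(\Sigma_y^{-1})$ of the nuisance precision matrix.

RecoverSupp halves the sample, forms preliminary estimators on one half, and cleans them using the sample covariance of the other. Once their tuning parameters are fixed, common preliminary estimators (the method of [2], CLIME, the nodewise Lasso) are also functions of a sample covariance. The whole procedure then depends on two covariance matrices. The method of [3] is likewise built from the covariances of a few subsamples. For Gaussian data, sufficiency justifies this reduction. We determine its cost for sub-Gaussian data.

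The closest earlier work concerns bias correction. In misspecified linear regression with $d$ covariates, least squares can have bias of order $d/n$. Chang, Kuchibhotla and Rinaldo [4] correct it for $d=o(n^{2/3})$ using individual observations. Higher order corrections appear in [5], [6] and [7]. In particular, Koltchinskii and Li [6] estimate smooth functionals by a Taylor expansion with independent base estimators. An expansion with $K$ independent factors, including the pilot, leaves a remainder of order $(d/n)^{K/2}$. Their number of subsamples thus grows as $\log d/\log n$ approaches one.

These results do not say what is impossible with a given number of covariance matrices, or whether a fixed number always suffices. To our knowledge, both answers below are new.

### A. Summary of Main Results

*1) Lower bounds:* For $K\le3$, we construct Gaussian mixtures with different supports whose $K$ sample covariances cannot be reliably distinguished (Theorem 1). In particular, no covariance-based choice of preliminary estimators brings RecoverSupp to the Gaussian rate over the sub-Gaussian model.

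*2) A matching decoder:* We debias by averaging the $K$ matrices with weights that need not commute (Theorem 2). No sparsity of the precision matrices is needed. The table gives the resulting picture for $s\le n^{1-\epsilon}$ and polynomially large $p,q$.

| Number of equal splits | 1 | 2 | 3 | 4 or more |
|---|---|---|---|---|
| Additional signal required | $s/n$ | $(s/n)^2$ | $(s/n)^4$ | none |
| Sparsity barrier for delocalized directions | $n^{2/3}$ | $n^{4/5}$ | $n^{8/9}$ | none in this range |

*3) Precision matrices:* The same exponents govern the estimation of one entry of a precision matrix (Corollary 2).

### B. Notation

We write $D(A)$ for the set of nonzero rows of $A$, $\|A\|$ for the operator norm, and $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. Also $\mathrm{sym}(A)=(A+A^T)/2$.

A partition $\pi$ of $[m]$ has $|\pi|$ blocks and order $\mathrm{ord}(\pi)=m-|\pi|$. It is *non-crossing* if there are no $i<j<i'<j'$ with $i,i'$ in one block and $j,j'$ in another. The partition into singletons is $\hat0$. For $\mathbf k\in[K]^m$, the notation $\mathbf k\sim\pi$ means that $\mathbf k$ is constant on each block. Constants $c,C>0$ may change between lines and depend only on parameters declared fixed.

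## II. Mathematical Formalism

**Definition 1.** Fix $\mathcal B>1$. The class $\mathcal P(s,\mu)$ consists of the laws of centered vectors $(X,Y)$ satisfying the following.

- **A1.** $\mathbb Ee^{a^TX}\le e^{\mathcal B|a|^2/2}$ for all $a$, and likewise for $Y$.
- **A2.** The eigenvalues of $\Sigma_x$ and $\Sigma_y$ lie in $(1/\mathcal B,\mathcal B)$.
- **A3.** $\Sigma_{xy}=\Sigma_xU\Lambda V^T\Sigma_y$ with $U^T\Sigma_xU=V^T\Sigma_yV=I_r$. Here $1\le r\le\mathcal B$, and $\Lambda$ is diagonal with entries at least $1/\mathcal B$.
- **A4.** $U$ and $V$ each have at most $s$ nonzero rows. Every nonzero row has an entry of absolute value at least $\mu$.

This is the model of [1], with sparsity bounded above and signal strength made explicit. We have replaced the eigengap condition by its consequence $r\le\mathcal B$.

Let $n=Kn_0$, and divide the i.i.d. observations $Z_i=(X_i,Y_i)$ into fixed parts $I_1,\dots,I_K$ of size $n_0$. Put
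$$\widehat\Sigma_k=n_0^{-1}\sum_{i\in I_k}Z_iZ_i^T,\qquad \bar\Sigma=K^{-1}\sum_k\widehat\Sigma_k .$$

**Definition 2.** A *$K$-split decoder* is any possibly randomized function of $(\widehat\Sigma_1,\dots,\widehat\Sigma_K)$. Its running time is unrestricted.

The exponents $\nu_K$ are those of the abstract, and $(s/n)^\infty=0$.

## III. Main Results

The gap in [1] suggests two questions.

**Question 1.** Can a decoder based on two sample covariances attain the Gaussian signal strength in the sub-Gaussian model?

**Question 2.** If not, how many covariances are needed?

### A. Information Theoretic Lower Bounds: Answer to Question 1

**Theorem 1.** *Fix $\mathcal B>1$, $\epsilon\in(0,1/2)$ and $K\in\{1,2,3\}$. There is $c>0$ such that the following holds for all large $n$. If $\sqrt n\le s\le n^{1-\epsilon}$, $p\ge1$, $q\ge s$, and*
$$\mu=\min\Big\{c\,(s/n)^{\nu_K},\ \frac1{2\sqrt s}\Big\},$$
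*then every $K$-split decoder satisfies*
$$\sup_{\mathbb P\in\mathcal P(s,\mu)}\mathbb P\big(\widehat D\ne D(V)\big)\ge1/3 .$$
*The supremum may be restricted to finite mixtures of centered Gaussians with $r=|D(U)|=1$ and $s(\Sigma_y^{-1})\le s$.*

In polynomial dimension, Question 1 thus has a negative answer for $n^{3/4}(\log n)^{1/4}\ll s\le n^{1-\epsilon}$. The obstruction is present even when $p=1$ and $q=s\ll n$.

*Main idea behind the proof.* A sample covariance fluctuates both because of the prior and because of sampling. We design mixtures whose joint cumulants can be changed in directions indexed by non-crossing partitions. The partition $\hat0$ changes a cumulant of the population covariance, while the others involve sampling noise.

For $K=1,2,3$, these directions satisfy a linear relation in degree $2,3,5$, respectively. Moving along the relation changes the precision matrix but almost preserves the law of the observed matrices. The details are in Appendix A.

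Such relations, and their absence for $K\ge4$, are familiar from Temperley–Lieb algebras and quantum permutation groups [8], [9]. We verify the needed relations directly. Our passage from cumulants to total variation uses the Gaussian integration by parts expansion of Nourdin and Peccati [10].

### B. A Matching Decoder: Answer to Question 2

For elements $t_1,\dots,t_K$ of an algebra, write $t_{\mathbf k}=t_{k_1}\cdots t_{k_m}$ and $t_\pi=\sum_{\mathbf k\sim\pi}t_{\mathbf k}$.

**Lemma 1.** *For every $K$ there are a unital complex algebra $\mathcal A$, elements $t_1,\dots,t_K$ with sum $1$, and a linear functional $\varphi$ with $\varphi(1)=1$, such that*
$$\varphi(t_\pi w)=0\qquad(w\in\mathcal A)$$
*for every non-crossing $\pi$ without singletons satisfying $\mathrm{ord}(\pi)<\nu_K$.*

For $K=2$, the weights $(1\pm i)/2$ are a version of Stefanski's imaginary-noise correction [11]. For $K=4$, we write the identity as a sum of four square-zero operators, using their connection with commutators [12].

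Fix $M=\lceil8/\epsilon\rceil$. For a matrix $A$ indexed by $G\subset[p+q]$, let $A_{\rm dg}$ retain its $XX$ and $YY$ blocks, and put
$$f(A)=\big(A_{\rm dg}^{-1}(A-A_{\rm dg})\big)^{M+1}.$$
Given a matrix $\mathbf H$ with entries in $\mathcal A$, expand $f(A+h\mathbf H)$ as a formal series in $h$. Add the coefficients of $h^0,\dots,h^M$, and apply $\varphi$ entrywise. Call the result $f_M(A;\mathbf H)$, or set it to zero if $A_{\rm dg}$ is singular.

**Algorithm 1.** The inputs are $\widehat\Sigma_1,\dots,\widehat\Sigma_K$, the bound $s$, and a level $\mathtt{cut}$.

1. **Debias.** For each $G$ with $|G|\le4s$, compute
$$\widehat F_G=f_M\Big(\bar\Sigma_{GG};\ \sum_kt_k(\widehat\Sigma_k-\bar\Sigma)_{GG}\Big).$$
2. **Compare.** For sets $F,F'$ of size at most $2s$, give each $j\in F\cup F'$ the score $|e_j^T\widehat F_{F\cup F'}|^2-\mathtt{cut}$. Say that $F$ beats $F'$ if its total score is strictly larger.
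3. **Return** the set that beats all others, split into its $X$ and $Y$ coordinates. Return the empty set if there is none.

**Theorem 2.** *Fix $\mathcal B>1$, $\epsilon\in(0,1/2)$ and $K\ge1$. Suppose $p+q\to\infty$ and $s\log(p+q)\le n^{1-\epsilon}$. Let*
$$\varrho_n=\sqrt{\log(p+q)/n}+(s/n)^{\nu_K}.$$
*There are constants $C,C'$ such that Algorithm 1 with $\mathtt{cut}=C'\varrho_n^2$ returns $D(U)$ and $D(V)$ with probability $1-o(1)$, uniformly over $\mathcal P(s,C\varrho_n)$.*

*Main idea behind the proof.* Bias arises when one observation occurs several times in a product of sample covariances. Crossing patterns of repetition contribute only $O(n^{-1/2})$. A non-crossing pattern contributes $O((s/n)^{\mathrm{ord}(\pi)})$, and Lemma 1 cancels it if its order is below $\nu_K$. See Appendix B.

### C. Consequences

**Corollary 1.** *Assume the conditions of Theorem 2 and $2\le s\le q$. Set $a_1=2/3$, $a_2=4/5$, $a_3=8/9$, and $a_K=1$ for $K\ge4$.*

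*(A) If $s\le n^{a_K}$, the minimal signal strength for uniformly consistent recovery of both supports by $K$-split decoders has order $\varrho_n$.*

*(B) Suppose $p,q\le n^{O(1)}$ and $s\asymp n^a$ with $0<a<1$. Such recovery over $\mathcal P(s,1/(2\sqrt s))$ is possible if $a<a_K$ and impossible if $a>a_K$.*

**Corollary 2.** *Fix $\mathcal B,\epsilon,K$ as in Theorem 2, and let $2\le d\le n^{1-\epsilon}$. Over centered vectors in $\mathbb R^d$ satisfying A1 and A2, the minimax rate in probability for estimating $(\Sigma^{-1})_{12}$ from $K$ equal-split sample covariances is $n^{-1/2}+(d/n)^{\nu_K}$.*

**Remark 1.** For Gaussian data, sufficiency allows us to simulate the whole sample from one covariance matrix. Applying Theorem 2 to four simulated parts gives the rate $\sqrt{\log(p+q)/n}$. Thus none of the three barriers occurs in the Gaussian submodel.

## IV. Discussion

Three covariance matrices can lose a power of $n$, whereas four lose only a constant, for every fixed sparsity exponent below one. Our constants depend on $\epsilon$, so we do not cover $s=n^{1-o(1)}$. We also do not determine the rates for unequal splits. Theorem 1 does not apply to procedures that inspect individual observations.

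Algorithm 1 takes exponential time. The low-degree bound of [1] suggests that polynomial time is unattainable when both sparsities are well above $\sqrt n$ and $p,q\gtrsim n$. Efficient versions outside that regime would be of interest.

## Appendix A: Proof of Theorem 1

The main construction is the following. We write $\Omega=\Sigma^{-1}$ for the precision matrix of a mixture.

**Proposition 1.** *Fix $K\le3$ and $\epsilon,\eta\in(0,1/2)$. For every sufficiently small $\delta>0$, all large $n$, and $\sqrt n\le d\le2n^{1-\epsilon}$, there are priors $\Pi_0,\Pi_1$ on finite mixtures of centered Gaussians on $\mathbb R^d$ with the following properties. Every component covariance is within $\eta$ of $I$ in operator norm, and, with constants independent of $\delta$:*

*(a) The two marginal laws of $(\widehat\Sigma_1,\dots,\widehat\Sigma_K)$ have total variation distance at most $C\sqrt\delta$.*

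*(b) $\mathbb E_0\Omega_{12}=0$ and $|\mathbb E_1\Omega_{12}|\asymp\delta(d/n)^{\nu_K}$. Under both priors, $\mathbb E\Omega_{1j}=0$ for $j\ge3$.*

*(c) Under both priors, $\mathbb P(|\Omega_{ij}-\mathbb E\Omega_{ij}|>x)\le2e^{-cnx^2/\delta}$.*

### A. Reduction to Proposition 1

Take $d=s+1$, draw a mixture from $\Pi_\tau$, and let $Z$ have that law. The regression coefficients of $Z_1$ on $Z_2,\dots,Z_d$ are $\gamma_j=-\Omega_{1j}/\Omega_{11}$. Put $\theta_\tau=-\mathbb E_\tau\Omega_{12}/\mathbb E_\tau\Omega_{11}$. By (b) and (c),
$$\theta_0=0,\qquad |\theta_1|\asymp\delta(s/n)^{\nu_K},\qquad \mathbb E_\tau|\gamma_2-\theta_\tau|\le C\sqrt{\delta/n}.\tag{1}$$
Moreover, with prior probability $1-o(1)$, we have $\max_{j\ge3}|\gamma_j|\le C\sqrt{\log n/n}=o(s^{-1/2})$.

Set $(Y_1,\dots,Y_s)=(Z_2,\dots,Z_d)$ and
$$X_1=\eta\{Z_1+(\theta_\tau-\gamma_2)Z_2\}+(s-1)^{-1/2}\sum_{j\ge3}Z_j .$$
Fill the remaining coordinates with independent standard Gaussians. Then $r=1$, $U$ is proportional to $e_1$, and $V$ is proportional to the regression vector
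$$\big(\eta\theta_\tau,\ (s-1)^{-1/2}+\eta\gamma_3,\ \dots,\ (s-1)^{-1/2}+\eta\gamma_d,\ 0,\dots,0\big).$$
The component covariances of $X$ and of $Y$ are $I+O(\eta)$, and $\Lambda_1^2=1-O(\eta^2)$. Choose $\eta$ small in terms of $\mathcal B$. With prior probability $1-o(1)$, the law belongs to $\mathcal P(s,\mu)$, with the constant $c$ proportional to $\delta$. The support $D(V)$ contains $1$ exactly when $\tau=1$.

If the term $(\theta_\tau-\gamma_2)Z_2$ is omitted, the covariance matrices of $(X,Y)$ can be generated from those of $Z$ by a rule independent of $\tau$. For the added Gaussian coordinates, this follows from rotational invariance within each part.

Given the mixture and the component labels, restoring that term costs at most $Cn(\theta_\tau-\gamma_2)^2$ in Kullback–Leibler divergence. Pinsker's inequality, (1) and (a) therefore bound the total variation distance between the two experiments by $C\sqrt\delta$. Choose $\delta$ to make this at most $1/4$. The average error in deciding whether $1\in D(V)$ is then at least $3/8$. Discarding the prior probability $o(1)$ outside the class proves Theorem 1. ∎

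### B. Building Blocks

Put $m=\nu_K+1$, and let $\pi$ be a non-crossing partition of $[m]$. A *gap* of a block is the possibly empty interval between two of its consecutive elements. A block lying in no gap is *outer*. Every other block is a *child* of the smallest gap containing it.

Write $\pi'\simeq\pi$ if $\pi'$ is obtained by reordering gaps within blocks and children within gaps. Each is moved with everything nested inside it, and outer blocks keep their order. This is an equivalence relation.

**Lemma 2.** *For $K\le3$ there is a function $\chi$ on the non-crossing partitions of $[m]$, constant on equivalence classes, such that $\chi(\hat0)\ne0$ and*
$$\sum_\pi\chi(\pi)1\{\mathbf k\sim\pi\}=0\qquad(\mathbf k\in[K]^m).$$

Let $b_1,\dots,b_u$ be the outer blocks, from left to right. For each block $b\ne b_1$, take an independent copy $G_b$ of $\mathrm{sym}(\Gamma)/\sqrt d$, where $\Gamma$ is a $d\times d$ standard Gaussian matrix. For symmetric $W$,
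$$\mathbb E[\operatorname{tr}(WG_b)G_b]=W/d.\tag{2}$$
Attach to each block $b$ the following $|b|$ symmetric matrices $H_{b,i}$.

- For each gap, take the product of the matrices $G_c$ of its children, summed over all orders. For an empty gap take $I$.
- If $b\ne b_1$, also take $G_b$. For $b_1$, also take $H_*=\mathrm{sym}(G_{b_2}\cdots G_{b_u}e_2e_1^T)$.

For scalar parameters $z$, define
$$C_b(z)=z_bI+\sum_iz_{b,i}H_{b,i}.$$
Let $z_*$ be the coefficient of $H_*$. Let $z^\sharp=\prod_{b,i}z_{b,i}$, a monomial of degree $m$, and write $[z^\sharp]$ for extraction of its coefficient.

Given counts $N_{kb}$ and symmetric matrices $\omega=(\omega_1,\dots,\omega_K)$, define symmetric tensors $\kappa_j^\circ$ by the formal series
$$\sum_{j\ge1}\frac{\kappa^\circ_j(\omega)}{j!}=\log\mathbb E\exp\Big\{\sum_{k,b}N_{kb}\sum_{j\ge1}\frac{2^{j-1}}j\operatorname{tr}\big[(\omega_kC_b)^j\big]\Big\}.\tag{3}$$
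Here $\kappa_j^\circ(\omega)=\langle\kappa_j^\circ,\omega^{\otimes j}\rangle$. The expression in braces is the Wishart cumulant series. The tensor $\kappa_j^\circ$ is homogeneous of degree $j$ in $z$, and polynomial of degree at most $j$ in the counts.

**Lemma 3.** *There are positive integers $a_\pi$, depending only on $\pi$ and with $a_{\hat0}=1$, such that, when all $N_{kb}=d$,*
$$[z^\sharp]\,\kappa_m^\circ(\omega)=m!\,d\,a_\pi\sum_{\pi'\simeq\pi}\ \sum_{\mathbf k\sim\pi'}e_1^T\omega_{k_1}\cdots\omega_{k_m}e_2 .$$

### C. Construction of the Priors

From now on, clip the eigenvalues of each $G_b$ to $[-3,3]$. This changes $G_b$ with probability at most $e^{-cd}$. Choose a small open box around $z_b=1$, $z_{b,i}=0$ on which $\|C_b(z)-I\|\le\eta$.

Choose one representative $\pi$ of each equivalence class. For it, take finitely many points $z^l$ in the box with two properties: the set is invariant under $z_*\mapsto-z_*$, and no nonzero polynomial of degree at most $M$ vanishes on it.

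Consider the sums $\sum_l(z^l)^\alpha$ for the monomials of degree at most $M$ that contain $z_*$. As functions of the coordinates $(z^l_*)_l$, they have a Jacobian of full row rank, by the second property. The implicit function theorem therefore gives smooth paths $z^l(\tau)$, $0\le\tau\le1$, that start at these points, stay in the box, and move only $z_*$, such that
$$\frac d{d\tau}\sum_lP(z^l(\tau))=\frac{\gamma\chi(\pi)}{a_\pi}\,[z^\sharp]P\qquad(\deg P\le M).\tag{4}$$
Here $\gamma>0$ is a small constant common to all classes. None of these choices depends on $d,n$ or $\delta$.

Put $\vartheta=d/n_0$ and $R=\lfloor\delta/\vartheta\rfloor$. For each pair $(\pi,l)$, take $R$ independent copies of the family $(C_b(z^l(\tau)))_{b\in\pi}$, independently across pairs. Call each copy a *unit*. There are $O(R)$ units.

Give each component $N(0,C_b)$ of each unit weight $\vartheta$. Give $N(0,I)$ the remaining weight, which is at least $3/4$ for small $\delta$. The law of this random mixture is $\Pi_\tau$.

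Lemmas 2 and 3, together with (4), give the key cancellation. When all counts equal $d$,
$$\sum_{\rm units}\partial_\tau\kappa_j^\circ=0\qquad(1\le j\le M).\tag{5}$$

### D. Proof of Proposition 1(a)

We use two analytic lemmas. In both, $M$ is fixed.

**Lemma 4.** *Let $\mathbf W$ consist of $K$ independent standard $d\times d$ Wishart matrices, each with between $n_0/2$ and $n_0$ degrees of freedom, where $d=o(n)$. If $|\phi|\le1$, then $\psi(x)=\mathbb E\phi(x+\mathbf W)$ is $C^{M+1}$ and $\sup|\nabla^j\psi|\le Cn^{-j/2}$ for $j\le M+1$.*

**Lemma 5.** *Let $S_\tau$ be a uniformly bounded, vector-valued, $\lambda$-Lipschitz function of a standard Gaussian vector. Suppose it is $C^1$ in $\tau$ with $|\partial_\tau S_\tau|\le\beta$. Its cumulant tensors satisfy $|\partial_\tau\kappa_j|\le j!\beta\lambda^{j-1}$. For $\psi\in C^{M+1}$,*
$$\Big|\partial_\tau\mathbb E\psi(S_\tau)-\sum_{j=1}^M\frac{\langle\partial_\tau\kappa_j,\mathbb E\nabla^j\psi(S_\tau)\rangle}{j!}\Big|\le\beta\lambda^M\sup|\nabla^{M+1}\psi| .$$

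Condition on the number of observations from each component in each part. These multinomial counts are independent of the matrices $G_b$, and their law does not depend on $\tau$. Outside probability $e^{-cd}$, all unit counts are at most $2d$ and all background counts are at least $n_0/2$.

The tuple $(n_0\widehat\Sigma_k)_k$ is then the sum of a Wishart tuple $\mathbf W$ and independent unit contributions
$$S_\tau=\Big(\sum_bC_b^{1/2}\Gamma_{kb}^T\Gamma_{kb}C_b^{1/2}\Big)_{k\le K},$$
where $\Gamma_{kb}$ is standard Gaussian of size $N_{kb}\times d$. Clip its singular values at $4\sqrt d$. This costs at most $e^{-cd}$ in total variation.

Both clippings are projections onto convex sets, so they are $1$-Lipschitz in Frobenius norm. The matrix square root is Lipschitz in that norm on $\{C\succeq I/2\}$. Since $G_b$ has normalization $d^{-1/2}$, Lemma 5 applies with $\lambda=C\sqrt d$.

Only $z_*$ moves, and $|H_*|\le C$, so we may take $\beta=Cd$. By Cauchy–Schwarz, clipping changes moments of order at most $M$, and their $\tau$-derivatives, by at most $e^{-cd}$. Consequently,
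$$|\partial_\tau\kappa_j-\partial_\tau\kappa_j^\circ|\le e^{-cd},\qquad |\partial_\tau\kappa_j^\circ|\le Cd^{(j+1)/2}\tag{6}$$
for all counts in $\{0,\dots,2d\}$.

Expand $\partial_\tau\kappa_j^\circ$ in the variables $(N_{kb}-d)/d$. Polynomial interpolation on a grid of spacing $\lfloor d/M\rfloor$ shows that its coefficient tensors have norm at most $Cd^{(j+1)/2}$. Now sum over units.

- The constant terms cancel by (5).
- The covariance matrix of all the unit counts is at most $dI$. The linear terms therefore have total expected norm at most $C\sqrt R\,d^{j/2}$.
- Each monomial of degree at least two has expected absolute value at most $C/d$. These terms contribute at most $CRd^{(j-1)/2}$.

Since $d\ge\sqrt n$, it follows that
$$n^{-j/2}\,\mathbb E\Big|\sum_{\rm units}\partial_\tau\kappa_j^\circ\Big|\le C\Big(\sqrt\delta+\delta\frac{\sqrt n}d\Big)\Big(\frac dn\Big)^{(j-1)/2}\le C\sqrt\delta.\tag{7}$$

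Take $\psi$ from Lemma 4, and apply Lemma 5 to each unit conditionally on the others. After averaging, the factors $\mathbb E\nabla^j\psi$ are the same for all units, so (7) controls the main terms. The remainders sum to at most
$$CR\,d^{1+M/2}n^{-(M+1)/2}\le C\sqrt n\,(d/n)^{M/2}=o(1).$$
Integrating over $\tau$ and averaging over the counts proves (a). ∎

### E. Proof of Proposition 1(b) and (c)

The covariance $\Sigma$ is a multiple of $I$ plus $\vartheta\sum_{\rm units}\sum_bC_b$. As a function of the underlying standard Gaussians, it has Lipschitz constant at most $C\vartheta\sqrt{R/d}\le C\sqrt{\delta/n}$. Since $\Sigma\succeq I/2$, the same holds for $\Omega$. Gaussian concentration gives (c).

Every $\Pi_\tau$ is invariant under changing the sign of a coordinate $j\ge3$. Changing the sign of coordinate $1$ has the same effect in law as $z_*\mapsto-z_*$, so it preserves $\Pi_0$. This proves the zero means in (b).

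By (4), each sum $\sum_lz^l$ is constant in $\tau$, and $\sum_lz_*^l=0$. Every attached matrix other than $H_*$ has mean $0$ or $I$. Hence
$$\Sigma=\sigma I+\Xi,\qquad \Xi=\vartheta\sum_{\rm units}A_i,$$
where $\sigma\in[1/2,3/2]$ does not depend on $\tau$. The $A_i$ are independent, centered, and bounded in operator norm.

The matrix Hoeffding inequality [13] gives $\mathbb P(\|\Xi\|>x)\le2d\exp\{-cx^2/(R\vartheta^2)\}$. Thus $\mathbb E\|\Xi\|^{M+1}=O(n^{-3})$, and
$$\mathbb E_\tau\Omega_{12}=\sum_{j=1}^M(-1)^j\sigma^{-j-1}\mathbb E_\tau(\Xi^j)_{12}+O(n^{-3}).\tag{8}$$

By (4), among the cumulants of $\Xi$ of order at most $M$, only the $m$th varies with $\tau$. For a unit of type $\pi$, the relevant coefficient is $m!$ times the joint cumulant of all the variables $\operatorname{tr}(\omega H_{b,i})$.

If $\pi$ has a gap, its gap matrix and the matrices $G_c$ of its children are independent of the remaining attached matrices. The joint cumulant then vanishes. If $\pi=\hat0$, it equals $d^{1-m}e_1^T\omega^me_2$ by (2), up to an exponentially small clipping error. So the change in the $m$th cumulant of $\operatorname{tr}(\omega\Xi)$ from $\tau=0$ to $\tau=1$ is, up to such an error,
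$$R\vartheta^m\gamma\chi(\hat0)\,m!\,d^{1-m}e_1^T\omega^me_2.\tag{9}$$

Expand $(\Xi^j)_{12}$ over index paths, and expand each moment in cumulants. Only partitions of the $j$ factors that have a block of size $m$ can contribute to the change in (8).

For $j=m$, polarize $e_1^T\omega^me_2$ and evaluate it at the matrices $\mathrm{sym}(e_ie_{i'}^T)$ along an index path. All terms are nonnegative, and the result lies between $2^{-m}/m!$ and $1$. There are $d^{m-1}$ paths. By (9), the change therefore has absolute value of order $R\vartheta^m\asymp\delta\vartheta^{m-1}$.

For $j>m$, a contributing partition has $v\ge2$ blocks, all of size at least two. Cumulants add over units, and each unit cumulant is a combination of products of moments. After summing over paths, the term is thus $\vartheta^j$ times a sum of $O(R^v)$ expected entries of products of bounded matrices, namely the $A_i$ and independent copies of them. It is at most
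$$CR^v\vartheta^j\le CR\vartheta^m\cdot R\vartheta^2=o(R\vartheta^m).$$
Finally, $\vartheta^{m-1}\ge n^{-2}$, so the remainder in (8) is negligible. Since $m-1=\nu_K$, this proves (b). ∎

## Appendix B: Proof of Theorem 2

Write $E_k=\widehat\Sigma_k-\Sigma$. We use the standard bound [14] that, for a $d$-dimensional sub-Gaussian vector,
$$\|E_k\|\le C\big(\sqrt{(d+x)/n}+(d+x)/n\big)\tag{10}$$
with probability at least $1-2e^{-x}$.

**Lemma 6.** *Suppose the observations are centered with bounded sub-Gaussian norm and have dimension $d\le4n^{1-\epsilon}$. Fix $m\ge1$ and $w\in\mathcal A$. For deterministic vectors $a,b$ and matrices $A_j$ of bounded Euclidean and operator norm, respectively, put*
$$T_{\mathbf k}=a^TE_{k_1}A_1E_{k_2}\cdots A_{m-1}E_{k_m}b .$$
*For $1\le x\le n$, with probability at least $1-Ce^{-x}-e^{-cn}$,*
$$\Big|\sum_{\mathbf k}\varphi(t_{\mathbf k}w)T_{\mathbf k}\Big|\le C\big(\sqrt{x/n}+(d/n)^{\nu_K}\big).$$

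Let $D_0\subset[p+q]$ be the joint support. Consider $F\ne D_0$ with $|F|\le2s$, and set
$$G=F\cup D_0,\qquad J=F\setminus D_0,\qquad J'=D_0\setminus F,\qquad \ell=|J|+|J'|.$$
All matrices below are restricted to $G$. By (10), with probability $1-o(1)$, we have $\max_k\|E_k\|\le Cn^{-\epsilon/2}$ simultaneously for all such $G$.

*Step 1: Recentering.* Let $\mathbf E=\sum_kt_kE_k$. Replace every $E_k$ by $hE_k$ in $\widehat F_G$. The result is analytic and bounded in operator norm for $|h|\le cn^{\epsilon/2}$. Since $\sum_kt_k=1$, its Taylor series agrees through degree $M$ with that of $\varphi f(\Sigma+h\mathbf E)$. Cauchy's estimate gives
$$|\widehat F_G-f_M(\Sigma;\mathbf E)|\le C\sqrt s\,n^{-\epsilon(M+1)/2}\le n^{-1}.\tag{11}$$

*Step 2: Low rank.* Put $W=\operatorname{diag}(U,V)$ and $\Theta=\begin{pmatrix}0&\Lambda\\\Lambda&0\end{pmatrix}$. Because $G\supset D_0$,
$$R_0:=\Sigma_{\rm dg}^{-1}(\Sigma-\Sigma_{\rm dg})=W\Theta W^T\Sigma_{\rm dg},\qquad f(\Sigma)W=W\Theta^{M+1}.$$
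For a series $Q=Q(h)$ without constant term, we can write
$$f(\Sigma+h\mathbf E)=(R_0+Q)^{M+1}=Q^{M+1}+\sum_{i=0}^MQ^iR_0(R_0+Q)^{M-i}.$$
The first term on the right has no coefficients of degree at most $M$. The term $i=0$ vanishes on the rows $J$.

Let $P_J$ select these rows. It follows that $P_Jf_M(\Sigma;\mathbf E)$ is a sum of boundedly many terms
$$\Big[\sum_{\mathbf k}\varphi(t_{\mathbf k}w)\,P_JA_0E_{k_1}A_1\cdots E_{k_m}A_mW\Big]N.\tag{12}$$
Here $1\le m\le M$, and $w$ is a word of length at most $M$ in the weights. The $A_j$ are deterministic and bounded, while $N$ may be random and satisfies $\|N\|\le C$. Similarly, $P_{J'}\{f_M(\Sigma;\mathbf E)-f(\Sigma)\}W$ is a sum of such brackets with $J'$ in place of $J$ and $w=1$.

*Step 3: A union bound.* Each bracket has at most $\ell$ rows and $2r$ columns. There are at most $(p+q)^\ell$ sets $F$ with a given $\ell$. Apply Lemma 6 on $1/4$-nets of the two unit spheres, with $x=C\ell\log(p+q)=o(n)$.

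Since $r$ is bounded, the Frobenius and operator norms of a bracket are comparable. Together with (11), this shows that with probability $1-o(1)$, for every $F$,
$$|P_J\widehat F_G|^2\le C_1\ell\varrho_n^2,\qquad |P_{J'}(\widehat F_GW-W\Theta^{M+1})|^2\le C_1\ell\varrho_n^2 .$$
The singular values of $\Theta$ are at least $1/\mathcal B$, and $\|W\|^2\le\mathcal B$. The second inequality and A4 therefore give
$$|P_{J'}\widehat F_G|^2\ge c_1\mu^2|J'|-C_1\ell\varrho_n^2 .$$
With $\mathtt{cut}=3C_1\varrho_n^2$, the total score of $D_0$ exceeds that of $F$ by at least
$$(c_1\mu^2-5C_1\varrho_n^2)|J'|+C_1\varrho_n^2|J| .$$
This is positive when $\mu/\varrho_n$ is a sufficiently large constant. Hence $D_0$ beats every other set. ∎

## Appendix C: Proof of the Corollaries

*Corollary 1.* Sufficiency follows from Theorem 2. The Gaussian construction in the proof of [1, Theorem 2(B)], with sparsity two in the larger view, has signal strength of order $\sqrt{\log(p+q)/n}$. It forces error probability at least $1/2$ even for decoders that use the raw sample.

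This term dominates $\varrho_n$ if $s<\sqrt n$ or $K\ge4$. Otherwise apply Theorem 1, noting that $(s/n)^{\nu_K}\le s^{-1/2}$ exactly when $s\le n^{a_K}$. This gives both parts. ∎

*Corollary 2.* For the upper bound, use the debiasing step with $f(A)=A^{-1}$ and take the real part of entry $(1,2)$. The argument for (11) and Lemma 6 give the rate.

Comparing two Gaussian laws whose precision entries differ by $cn^{-1/2}$ gives the first term of the lower bound. If $(d/n)^{\nu_K}$ exceeds a large multiple of $n^{-1/2}$, then $d\ge\sqrt n$. Proposition 1 then supplies two close experiments in which $\Omega_{12}$ concentrates at values separated by order $(d/n)^{\nu_K}$. ∎

## Appendix D: Proof of Auxiliary Lemmas

### A. Proof of Lemma 1

For $K=1$ take $t_1=1$. For $K=2$ take $t_{1,2}=(1\pm i)/2$, since the only condition is $t_1^2+t_2^2=0$.

For $K\ge4$, consider the operators $P=2\,d/dz$, $Q=z$ and $T=1-PQ$ on $\mathbb C[z]$. Let $t_1,\dots,t_4$ be
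$$\begin{pmatrix}PQ&-PQP\\Q&-QP\end{pmatrix},\quad\begin{pmatrix}T&-T\\T&-T\end{pmatrix},\quad\begin{pmatrix}0&T+PQP\\0&0\end{pmatrix},\quad\begin{pmatrix}0&0\\-T-Q&0\end{pmatrix},$$
and set the other weights to zero. Each has square zero, and their sum is $1$ because $PQ-QP=2$. A non-crossing partition without singletons has an interval block of size at least two, so $t_\pi=0$. Any $\varphi$ with $\varphi(1)=1$ works.

For $K=3$, take the free algebra $\mathbb C\langle x,y\rangle$ and
$$t_k=1/3+\zeta^kx+\zeta^{-k}y,\qquad\zeta=e^{2\pi i/3}.$$
It suffices to show that the right ideal generated by the relevant $t_\pi$ does not contain $1$. Each such $t_\pi$ is a right multiple of one in which the first and last positions share a block. There are nine partitions of this kind with no singletons and order at most three.

The top-degree part of $3^{-|\pi|}t_\pi$ is the sum of the words in which each block carries equally many $x$'s and $y$'s modulo three. With $u=xy+yx$ and $v=xxx+yyy$, these parts are:

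| Blocks | Top-degree part |
|---|---|
| 12 | $f_1=u$ |
| 123 | $f_2=v$ |
| 14, 23 | $f_3=xuy+yux$ |
| 1234 | $f_4=f_3+xyyx+yxxy$ |
| 15, 234 | $f_5=xvy+yvx$ |
| 125, 34 | $f_6=xxux+yyuy$ |
| 145, 23 | $f_7=xuxx+yuyy$ |
| 16, 23, 45 | $f_8=xu^2y+yu^2x$ |
| 16, 25, 34 | $f_9=xf_3y+yf_3x$ |

Put $g_1=u$, $g_2=v$, $g_8=f_8$, and
$$\begin{aligned}
g_3&=f_4-f_3-uyx=yxxy-yxyx,\\
g_4&=f_3-uxy+g_3=xxyy+yyxx,\\
g_5&=xxyxx+yyxyy,\qquad g_6=yxxxx-yxyyy,\qquad g_7=yyyxy-yyyyx,\\
g_9&=f_9-f_8-vyyy+g_4xy+u(xxyy-yxxy)\\
&=yxxxyy+yxxyyx-yxyxxy-yxyyxx+yyxxxy-yyxxyx+yyyxxx-yyyyyy .
\end{aligned}$$
Modulo right multiples of $u$ and $v$,
$$f_5\equiv g_6-g_7,\qquad f_6\equiv g_5+g_7,\qquad f_7\equiv g_5-g_6 .$$
This system is invertible. Applying the same operations to the elements $3^{-|\pi|}t_\pi$ therefore gives generators of the right ideal with top-degree parts $g_1,\dots,g_9$.

Order words by length and then lexicographically with $x>y$. The leading words of these generators are
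$$xy,\quad xxx,\quad yxxy,\quad xxyy,\quad xxyxx,\quad yxxxx,\quad yyyxy,\quad xxyxyy,\quad yxxxyy .$$
None is a prefix of another, so leading words of right multiples of distinct generators cannot cancel. Every nonzero element of the ideal thus has positive degree. ∎

### B. Proof of Lemma 2

Möbius inversion on set partitions gives
$$1\{\text{the level sets of }\mathbf k\text{ form }\sigma\}=\sum_{\pi\ge\sigma}1\{\mathbf k\sim\pi\}\prod_{b\in\pi}(-1)^{j_b-1}(j_b-1)!,$$
where $j_b$ counts the blocks of $\sigma$ inside $b$. The left side vanishes if $|\sigma|>K$. For $K=1,2$, take $\sigma=\hat0$. All partitions of $[m]$ are then non-crossing, and the coefficients depend only on block sizes.

For $K=3$, place $1,\dots,5$ around a pentagon. Take twice the identity for $\hat0$, and add the five identities for which the only nonsingleton block of $\sigma$ is a diagonal. If $\Delta_b$ counts the diagonals within $b$, the coefficient of $\pi$ is
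$$\chi(\pi)=\Big(2-\sum_{|b|\ge2}\frac{\Delta_b}{|b|-1}\Big)\prod_b(-1)^{|b|-1}(|b|-1)! .$$
A crossing partition consists of two diagonals and a singleton, or of a diagonal and its complement. The first factor vanishes in both cases.

For non-crossing $\pi$, let $\alpha$ count the sides of the pentagon lying within blocks. The coefficients are:

| Block sizes | 1,1,1,1,1 | 2,1,1,1 | 2,2,1 | 3,1,1 | 3,2 | 4,1 | 5 |
|---|---|---|---|---|---|---|---|
| $\chi$ | $2$ | $-1-\alpha$ | $\alpha$ | $1+\alpha$ | $-3$ | $-6$ | $18$ |

The number $\alpha$ equals the number of empty gaps, plus one if there is a single outer block. Both it and the block sizes are preserved by $\simeq$. ∎

### C. Proof of Lemma 3

The coefficient of $z^\sharp$ in (3) is a sum of joint cumulants of traces. Every attached matrix occurs once, and each trace uses matrices from a single block.

Each $G_b$ occurs linearly in exactly two traces. Join those traces by an edge, giving $|\pi|-1$ edges in total. If any block is spread over several traces, there are more than $|\pi|$ vertices. The graph is then disconnected, and the cumulant vanishes by independence.

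Otherwise the graph is a tree. A product over a nonempty proper subset of the traces contains some $G_b$ exactly once, so it has mean zero. The joint cumulant therefore equals the joint moment.

The factor belonging to $b$ is
$$d\,2^{|b|-1}\sum_k\ \sum_{\text{orders of the gaps}}\operatorname{tr}\big(\omega_kH^{(1)}\omega_k\cdots H^{(|b|-1)}\omega_k\,H\big),$$
where the $H^{(i)}$ are the gap matrices and $H$ is $G_b$ or $H_*$.

Integrate the $G_b$ from the innermost blocks outward. At each stage, the summed matrix preceding $H$ is symmetric, because all orders are included. By (2), integration inserts this matrix in place of the other occurrence of $G_b$ and cancels one factor $d$.

What remains is $d\,2^{m-|\pi|}$ times the sum, over all choices of orders, of $\sum_{\mathbf k\sim\pi'}e_1^T\omega_{k_1}\cdots\omega_{k_m}e_2$, where $\pi'$ is the reordered partition. The choices producing a given $\pi'$ correspond to the isomorphisms between the two nesting structures. Their number is the same for every $\pi'\simeq\pi$, and equals one for $\hat0$. ∎

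### D. Proof of Lemma 4

A standard Wishart matrix $W$ with $N\asymp n$ degrees of freedom has density proportional to $\det(W)^{(N-d-1)/2}e^{-\operatorname{tr}W/2}$. Its Fisher information for translation in a symmetric direction $A$ is
$$\frac{N-d-1}2\,\mathbb E\operatorname{tr}(W^{-1}AW^{-1}A)\le\frac N2\operatorname{tr}(A^2\,\mathbb EW^{-2})\le\frac{C|A|^2}n .$$
Here we used the formula [15]
$$\mathbb EW^{-2}=\frac{N-1}{(N-d)(N-d-1)(N-d-3)}\,I .$$
The same information bound holds for an independent $K$-tuple. For a bounded tensor-valued function $g$, Cauchy–Schwarz in each coordinate gives
$$|\nabla\mathbb Eg(x+\mathbf W)|\le Cn^{-1/2}\sup|g| .$$
Split $\mathbf W$ into $M+2$ independent Wishart tuples with degrees of freedom of order $n$, and apply this inequality successively. ∎

### E. Proof of Lemma 5

Let $\mathcal L^{-1}$ be the pseudo-inverse of the Ornstein–Uhlenbeck generator. For square-integrable $F$ and Lipschitz $H$, the Hermite expansion gives (see [10])
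$$\operatorname{Cov}(F,H)=\mathbb E\langle-\nabla\mathcal L^{-1}F,\nabla H\rangle,\qquad\mathbb E|\nabla\mathcal L^{-1}F|^2\le\operatorname{Var}F .$$
Define tensors
$$\Psi_1=\partial_\tau S_\tau,\qquad\Psi_{j+1}=-\sum_l\partial_l\mathcal L^{-1}\Psi_j\otimes\partial_lS_\tau,$$
where $l$ indexes the Gaussian coordinates. Then $(\mathbb E|\Psi_j|^2)^{1/2}\le\beta\lambda^{j-1}$. Applying the covariance identity $M$ times yields
$$\partial_\tau\mathbb E\psi(S_\tau)=\sum_{j=1}^M\langle\mathbb E\Psi_j,\mathbb E\nabla^j\psi(S_\tau)\rangle+\mathbb E\langle\Psi_{M+1},\nabla^{M+1}\psi(S_\tau)\rangle .$$
To identify the coefficients, take $\psi(x)=e^{h\langle\omega,x\rangle}$, divide by $\mathbb E\psi(S_\tau)$, and compare powers of $h$. The symmetrization of $\mathbb E\Psi_j$ is $\partial_\tau\kappa_j/j!$. Both claims follow. ∎

### F. Proof of Lemma 6

*The mean.* Given a partition $\pi$, take an independent observation for each block, and write $Z_{(j)}$ for the one assigned to position $j$. Define
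$$\mathfrak m_\pi=\mathbb E\,a^TZ_{(1)}Z_{(1)}^TA_1\cdots A_{m-1}Z_{(m)}Z_{(m)}^Tb .$$
We claim that $|\mathfrak m_\pi|\le Cd^{\mathrm{ord}(\pi)}$, and that $|\mathfrak m_\pi|\le Cd^{\mathrm{ord}(\pi)-1/2}$ if $\pi$ is crossing.

In every fixed $L^k$ norm, the variables $a^TZ$, $Z^TAZ$ and $Z^TAZ'$ are $O(1)$, $O(d)$ and $O(\sqrt d)$, respectively, where $Z'$ is an independent copy. Integrating an interval block of size $j$ therefore produces a deterministic matrix of norm $O(d^{j-1})$. Remove such blocks repeatedly. If $\pi$ is non-crossing, this exhausts it.

Otherwise a partition $\pi'$ on $m'$ positions remains, in which every block has at least two maximal runs of consecutive positions. The total number $v$ of runs is at least $2|\pi'|$. Hölder's inequality bounds the remaining expectation by
$$Cd^{m'-v+(v-1)/2}\le Cd^{\mathrm{ord}(\pi')-1/2},$$
which proves the claim.

Define $\bar{\mathfrak m}_\pi$ by replacing each $ZZ^T$ with $ZZ^T-\Sigma$. It vanishes if $\pi$ has a singleton. Otherwise, replacing any nonempty set of factors by $-\Sigma$ lowers the order by at least one. So $\bar{\mathfrak m}_\pi$ satisfies the same two bounds.

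Grouping observation indices by their coincidence pattern now gives
$$\sum_{\mathbf k}\varphi(t_{\mathbf k}w)\,\mathbb ET_{\mathbf k}=\sum_{\pi\text{ without singletons}}\varphi(t_\pi w)\,n_0^{-\mathrm{ord}(\pi)}\bar{\mathfrak m}_\pi+O(1/n).$$
A crossing term is at most $C(d/n)^{\mathrm{ord}(\pi)}d^{-1/2}\le Cn^{-1/2}$. By Lemma 1, the non-crossing terms sum to $O((d/n)^{\nu_K})$.

*Concentration.* Replace each $Z_i$ by $Z_i1\{|Z_i|^2\le n\}$. This changes $T_{\mathbf k}$ with probability at most $e^{-cn}$, and changes its mean by at most $e^{-cn}$.

Let $T^{(i)}$ be the value of $T_{\mathbf k}$ with $Z_i$ set to zero, and let $N_i=n^{-1}\|\sum_{j\ne i}Z_jZ_j^T\|$. The difference $T_{\mathbf k}-T^{(i)}$ is a sum of boundedly many terms
$$n_0^{-1}(u^TZ_i)(Z_i^Tv)\prod_l(Z_i^TB_lZ_i/n_0),$$
where $u,v,B_l$ do not depend on $Z_i$ and the product of their norms is at most $C(1+N_i)^m$. Truncation bounds each quadratic factor by $K\|B_l\|$. Conditionally on the other observations, the difference therefore has subexponential norm at most $C(1+N_i)^m/n$.

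Averaging over future observations and using (10), the $i$th Doob martingale increment of $T_{\mathbf k}$ has conditional subexponential norm at most $C/n$, provided that $\|\sum_{j<i}Z_jZ_j^T\|\le C_2n$. For large $C_2$, this condition holds for all $i$ outside probability $e^{-cn}$.

Stop the martingale when the condition first fails. Its conditional moment generating functions are bounded by $\exp(Ch^2/n^2)$ for $|h|\le cn$. Chernoff's bound gives
$$\mathbb P\big(|T_{\mathbf k}-\mathbb ET_{\mathbf k}|>C\sqrt{x/n}\big)\le2e^{-x}+e^{-cn}.$$
A union bound over the $K^m$ words completes the proof. ∎
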